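\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\bS}{\mathbb S}
\newcommand{\p}{\partial}
\newcommand{\bu}{{\bar u}}
\newcommand{\bx}{{\bar x}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

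\title[Smoothing a Nonconvex Outer Function]{Epi-convergent Smoothing of Composite Functions with a Nonconvex Outer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed proper convex function $g$ can be smoothed in such a way that, for every smooth map $H$, the induced smoothing of $g\circ H$ is gradient consistent wherever the basic constraint qualification holds. This is a theorem of Burke and Hoheisel. We determine how far convexity can be relaxed when $g$ is the sum of a convex function and a locally Lipschitz function. It suffices that, at each relative interior point of the domain, some linear function lie between the lower and upper two-sided derivatives of $g$ in every direction. If the Lipschitz part is semismooth, this condition is also necessary, even for quadratic maps $H$. Neither subdifferential regularity nor an exact chain rule is required. For smooth functions of norms we characterize the consistent termwise convex smoothings, and we apply one of them to constrained optimization.
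\end{abstract}

\keywords{smoothing method, epi-convergence, gradient consistency, composite function, Clarke subdifferential, intermediate gradient}
\subjclass[2020]{49J52, 49J53, 90C26, 90C30, 90C46}

\maketitle

\section{Introduction}\label{sec:intro}

Many nonsmooth and constrained optimization problems ask for the minimum of a function $f=g\circ H$, where the smooth map $H$ carries the data and the extended real-valued function $g$ carries the nonsmoothness. It is natural to construct smooth approximations $s_g(\cdot,\mu)$ of $g$ once, without reference to $H$, and to work with
\begin{equation}\label{eq:sf}
s_f(x,\mu):=s_g(H(x),\mu).
\end{equation}
Building on the infimal convolution smoothing of Beck and Teboulle \cite{BeT12}, Burke and Hoheisel \cite[Theorem 5.7 and Corollary 5.8]{BuH13} proved that this succeeds for every closed proper convex $g$. The functions $s_f(\cdot,\mu)$ epi-converge to $f$, and
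\begin{equation}\label{eq:BH}
\Limsup_{x\to\bx,\,\mu\downarrow0}\nabla_xs_f(x,\mu)=\p f(\bx)
\end{equation}
wherever the {\em basic constraint qualification} (BCQ) holds. In the absence of regularity, \eqref{eq:BH} cannot be expected: for $f=-|\cdot|$ the intermediate value theorem puts all of $[-1,1]$ into the limit at the origin. The appropriate property is then {\em gradient consistency} in the sense of Chen \cite{Che12}, which we write as
\begin{equation}\label{eq:gc}
\p f(\bx)\subset\Limsup_{x\to\bx,\,\mu\downarrow0}\nabla_xs_f(x,\mu)\subset\bar\p f(\bx),
\end{equation}
with $\bar\p f$ the Clarke subdifferential. At points where $f$ is regular, \eqref{eq:gc} and \eqref{eq:BH} are the same statement.

The subject of this paper is the role of the convexity of $g$. The proof of \eqref{eq:BH} first shows that limits of gradients lie in $H'(\bx)^T\p g(H(\bx))$, and then identifies this set with $\p f(\bx)$ by the chain rule. For nonconvex $g$ the second step breaks down, and the usual smoothings break down with it. For instance, $f(x)=|2x|-2|x|+x/2$ is linear and has no stationary point. If both absolute values are replaced by their Moreau envelopes, the resulting function has a strict local minimizer at $x=-\mu/4$.

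To our knowledge, the available theorems that give \eqref{eq:gc} for the smoothing \eqref{eq:sf} at a prescribed point all rest on an exact chain rule, obtained from regularity or from a rank condition on $H'$; see \cite{BuH13,BuH17,BHK13,Che12}, and \cite{KuY26} for a recent treatment of weakly convex outer functions. Without such a rule, the known conclusions are weaker. Royset \cite{Roy23}, who treats convex $g$ and nonsmooth $H$, obtains a multiplier rule in the limit. Smoothing the two terms of a difference of convex composite functions yields critical points relative to the chosen decomposition \cite{YKY25}. For definable families, Schechtman \cite{Sch24} proves consistency on a dense open set. One can also mollify a Lipschitz function $f$ itself \cite{CzR06,ENW95}, but the result is not of the form \eqref{eq:sf}.

We show that the chain rule is not what decides the matter. Let $g$ be the sum of a closed proper convex function and a locally Lipschitz function. Call $v$ an {\em intermediate gradient} of $g$ at $u\in\ri\dom g$ if
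\begin{equation}\label{eq:int}
\liminf_{t\to0}\frac{g(u+ta)-g(u)}{t}\le\ip va\le\limsup_{t\to0}\frac{g(u+ta)-g(u)}{t}
\end{equation}
for all directions $a$ parallel to the affine hull of $\dom g$, where $t$ takes both signs. Our main result, Theorem \ref{th:main}, states that if $g$ has an intermediate gradient at every point of $\ri\dom g$, then a single smoothing of $g$ yields epi-convergence and \eqref{eq:gc} for all $C^1$ maps $H$ under the unchanged BCQ. If the Lipschitz part is semismooth, the converse holds as well. The condition is met by convex functions, by separable semismooth functions, and by arbitrary signed sums of Euclidean norms. It fails for the median of three numbers, which therefore has no such smoothing.

Section \ref{sec:prelim} collects the background. In Section \ref{sec:secant} we introduce {\em secant consistency}, a property of $s_g$ that takes the place of the chain rule, and we recover the theorem of Burke and Hoheisel as a special case. Section \ref{sec:int} discusses intermediate gradients and proves an approximation lemma, and Section \ref{sec:main} contains the main theorem. Explicit smoothings for functions of norms are given in Section \ref{sec:norms} and applied to constrained problems in Section \ref{sec:con}.

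{\em Notation:} The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\bB$. For a subspace $L$, the unit ball and the unit sphere of $L$ are $\bB_L$ and $\bS_L$. The indicator and distance functions of a set $C$ are $\delta(\cdot\mid C)$ and $\dist(\cdot\mid C)$, with $\dist(\cdot\mid\emptyset)=+\infty$. For convex $C$ and $u\in C$, the tangent cone is $T(u\mid C)=\cl\R_+(C-u)$ and the normal cone $N(u\mid C)$ is its polar. We write $u^k\to_g\bu$ if $u^k\to\bu$ and $g(u^k)\to g(\bu)$. The Lipschitz modulus of $g$ at $u$ is $\lip g(u)$, the convex conjugate is $g^*$, and $\#$ denotes infimal convolution. For $u\in\dom g$ and $t\ne0$ we put
$$
\Delta_tg(u;a):=\frac{g(u+ta)-g(u)}{t}\in[-\infty,+\infty].
$$

\section{Preliminaries}\label{sec:prelim}

We use the terminology of \cite{RoW98}. For a lower semicontinuous (lsc) function $f:\R^n\to\R\cup\{+\infty\}$, the regular and limiting subdifferentials are $\hat\p f$ and $\p f$. Let $\bx\in\dom f$. A pair $(w,r)$ is a {\em regular tangent} to $\epi f$ at $(\bx,f(\bx))$ if, for all $(x^k,\alpha_k)\to(\bx,f(\bx))$ in $\epi f$ and all positive $\tau_k\to0$, there are $(w^k,r_k)\to(w,r)$ with
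$$
f(x^k+\tau_kw^k)\le\alpha_k+\tau_kr_k .
$$
The {\em Clarke subdifferential} \cite[Section 2.4]{Cla83} is
$$
\bar\p f(\bx):=\{v\mid \ip vw\le r\text{ for every regular tangent }(w,r)\}.
$$
It equals $\p f(\bx)$ if $f$ is subdifferentially regular at $\bx$, and it equals $\conv\p f(\bx)$ if $f$ is Lipschitz near $\bx$.

\begin{definition}[Epi-smoothing function \cite{BuH13}]
A function $s_f:\R^n\times(0,\infty)\to\R$ is an {\em epi-smoothing function} for $f$ if each $s_f(\cdot,\mu)$ is of class $C^1$ and, for all $\mu_k\downarrow0$ and $\bx\in\R^n$,
$$
\begin{array}{ll}
\liminf s_f(x^k,\mu_k)\ge f(\bx)&\text{for every sequence }x^k\to\bx,\\[2pt]
\limsup s_f(x^k,\mu_k)\le f(\bx)&\text{for some sequence }x^k\to\bx.
\end{array}
$$
\end{definition}

A family $s_f$ of $C^1$ functions is {\em gradient consistent} at $\bx\in\dom f$ if \eqref{eq:gc} holds. For epi-smoothing functions, half of this is automatic.

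\begin{lemma}[{\cite[Lemma 3.4]{BuH13}}]\label{lem:inner}
If $s_f$ is an epi-smoothing function for the lsc function $f$, then the first inclusion in \eqref{eq:gc} holds at every $\bx\in\dom f$.
\end{lemma}

Throughout, $H:\R^n\to\R^m$ is of class $C^1$, $f=g\circ H$, $s_f$ is given by \eqref{eq:sf}, and we assume that
\begin{enumerate}
\item[(A)] $g=g_0+g_1$, where $g_0:\R^m\to\R\cup\{+\infty\}$ is proper, lsc and convex, and $g_1:\R^m\to\R$ is locally Lipschitz.
\end{enumerate}
The set $D:=\dom g$ is convex but need not be closed. We let $L$ be the subspace parallel to $\aff D$, and $P$ the orthogonal projection onto $L$. Relative to $\aff D$, the function $g$ is locally Lipschitz on $\ri D$. As in \cite{BuH13}, the BCQ holds at $\bx\in\dom f$ if
$$
N(H(\bx)\mid D)\cap\nul H'(\bx)^T=\{0\}.
$$

\begin{definition}[Universal epi-smoothing function]
An epi-smoothing function $s_g$ for $g$ is {\em universal} if, for every $n$ and every $C^1$ map $H:\R^n\to\R^m$, the function $s_f$ is an epi-smoothing function for $f$ that is gradient consistent at each point of $\dom f$ where the BCQ holds.
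\end{definition}

Suppose that an epi-smoothing function $s_g$ satisfies
\begin{equation}\label{eq:ptw}
\limsup_{\mu\downarrow0}s_g(u,\mu)\le g(u)\qquad\forall u\in D.
\end{equation}
Then $s_f$ is an epi-smoothing function for $f$, whatever $H$ is. Indeed, the lower inequality follows from the continuity of $H$, and the upper one holds along constant sequences.

\section{Secant Consistency}\label{sec:secant}

A subgradient of $g$ at a point close to the range of $H$ may say nothing about $f$. A secant of $g$ does say something, provided that its distance from the range is small compared with its length. This suggests comparing the gradients of $s_g$ with secants.

\begin{definition}[Secant consistency]\label{def:sec}
An epi-smoothing function $s_g$ for $g$ is {\em secant consistent} at $\bu\in D$ if the following holds for all $u^k\to\bu$ and $\mu_k\downarrow0$, with $y^k:=\nabla_us_g(u^k,\mu_k)$.
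\begin{itemize}
\item[(i)] If $\|y^k\|\to\infty$, then all accumulation points of $y^k/\|y^k\|$ lie in $N(\bu\mid D)$.
\item[(ii)] If $y^k\to y$ and $a\in T(\bu\mid D)$, then, along a subsequence, there are $p^k\to_g\bu$ and nonzero numbers $t_k\to0$, of either sign, such that
$$
p^k-u^k=o(|t_k|)\qquad\text{and}\qquad\liminf_{k\to\infty}\Delta_{t_k}g(p^k;a)\ge\ip ya .
$$
\end{itemize}
\end{definition}

For $a=0$, condition (ii) is always met by
\begin{equation}\label{eq:triv}
p^k=\bu,\qquad t_k=\|u^k-\bu\|^{1/2}+1/k .
\end{equation}
In the convex case this choice works for every $a$.

\begin{proposition}\label{prop:convex}
If $g$ and all $s_g(\cdot,\mu)$ are convex, then the epi-smoothing function $s_g$ is secant consistent at every $\bu\in D$.
\end{proposition}

\begin{proof}
We argue as in \cite[Lemma 5.4]{BuH13}. Given $u\in D$, choose $\hat u^k\to u$ with $\limsup s_g(\hat u^k,\mu_k)\le g(u)$. The gradient inequality gives
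$$
\limsup_{k\to\infty}\ip{y^k}{\hat u^k-u^k}\le g(u)-g(\bu).
$$
Division by $\|y^k\|$ yields (i). If $y^k\to y$, we obtain $y\in\p g(\bu)$, so (ii) holds with \eqref{eq:triv}.
\end{proof}

The next lemma records two standard consequences of the BCQ. They allow us to move the endpoints of a secant, even where $g$ is not Lipschitz.

\begin{lemma}\label{lem:BCQ}
Let the BCQ hold at $\bx\in\dom f$, and put $\bu:=H(\bx)$ and $A:=H'(\bx)$.
\begin{itemize}
\item[a)] There is $\kappa>0$ such that $\dist(x\mid H^{-1}(\aff D))\le\kappa\dist(H(x)\mid\aff D)$ for all $x$ near $\bx$.
\item[b)] There is $w^0\in\R^n$ such that $b:=Aw^0$ satisfies $\bu+b\in\ri D$. Moreover, there is a constant $M$ with the following property. If $u^k\in D$, $u^k\to\bu$, $\hat u^k\in\aff D$, and $\hat u^k=u^k+\tau_kb+o(\tau_k)$ with positive $\tau_k\to0$, then
$$
g(\hat u^k)\le g(u^k)+M\tau_k\qquad\text{for all large }k.
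$$
\end{itemize}
\end{lemma}

\begin{proof}
a) Since $L^\perp\subset N(\bu\mid D)$, the BCQ shows that $x\mapsto(I-P)(H(x)-\bu)$, as a map into $L^\perp$, has a surjective derivative at $\bx$. It is therefore metrically regular at $\bx$ by the Lyusternik--Graves theorem, and this gives the estimate.

b) If $\bu+A\R^n$ missed $\ri D$, then \cite[Theorem 11.2]{Roc70} would provide $y\ne0$ with $A^Ty=0$ and $\ip y{u-\bu}\le0$ on $D$, contrary to the BCQ. Hence $w^0$ exists. The points $z^k:=u^k+(\hat u^k-u^k)/\tau_k$ lie in $\aff D$ and converge to $\bu+b$, so $g_0(z^k)\to g_0(\bu+b)$. By convexity, for $\tau_k\le1$,
$$
g_0(\hat u^k)\le g_0(u^k)+\tau_k\big(g_0(z^k)-g_0(u^k)\big).
$$
As $g_0$ is lsc, any $M>g_0(\bu+b)-g_0(\bu)+\|b\|\lip g_1(\bu)$ will do.
\end{proof}

\begin{theorem}\label{th:transfer}
Let the BCQ hold at $\bx\in\dom f$, and let $s_g$ be secant consistent at $H(\bx)$. Then
$$
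\Limsup_{x\to\bx,\,\mu\downarrow0}\nabla_xs_f(x,\mu)\subset\bar\p f(\bx).
$$
If, in addition, $s_f$ is an epi-smoothing function for $f$, then it is gradient consistent at $\bx$.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{lem:BCQ}. Let $x^k\to\bx$, $\mu_k\downarrow0$ and $H'(x^k)^Ty^k\to v$, where $u^k:=H(x^k)$ and $y^k:=\nabla_us_g(u^k,\mu_k)$. If $\{y^k\}$ were unbounded, Definition \ref{def:sec}(i) would produce a unit vector in $N(\bu\mid D)\cap\nul A^T$. So we may assume that $y^k\to y$, and then $v=A^Ty$.

Let $(w,r)$ be a regular tangent to $\epi f$ at $(\bx,f(\bx))$. We must show that $\ip y{Aw}\le r$. The definition of a regular tangent, applied to the constant sequence $(\bx,f(\bx))$, gives $Aw\in T(\bu\mid D)$. Fix $\eta>0$ and put
$$
a:=Aw+2\eta b\in T(\bu\mid D)\subset L .
$$
Pass to a subsequence with $p^k$ and $t_k$ as in Definition \ref{def:sec}(ii). To treat both signs of $t_k$ together, set $\tau_k:=|t_k|$, $\sigma_k:=\min\{t_k,0\}$ and $q^k:=p^k+\sigma_ka$. The quotients $\Delta_{t_k}g(p^k;a)$ are eventually bounded below, so $g(q^k)\le g(p^k)+O(\tau_k)$. Hence $q^k\in D$ for large $k$, $\limsup g(q^k)\le g(\bu)$, and
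\begin{equation}\label{eq:chord}
\Delta_{t_k}g(p^k;a)=\frac{g(q^k+\tau_ka)-g(q^k)}{\tau_k}.
\end{equation}

Put $\tilde\xi^k:=x^k+\sigma_k(w+2\eta w^0)+\eta\tau_kw^0$. Since $H$ is $C^1$ and $u^k=p^k+o(\tau_k)$,
$$
H(\tilde\xi^k)=q^k+\eta\tau_kb+o(\tau_k).
$$
The point $q^k+\eta\tau_kb$ lies in $\aff D$. By Lemma \ref{lem:BCQ} a), there are $\xi^k=\tilde\xi^k+o(\tau_k)$ with $H(\xi^k)\in\aff D$, and $H(\xi^k)$ has the same expansion as $H(\tilde\xi^k)$. Lemma \ref{lem:BCQ} b) now gives
\begin{equation}\label{eq:c1}
f(\xi^k)\le g(q^k)+M\eta\tau_k
\end{equation}
for large $k$. Because $f$ is lsc, it follows that $\xi^k\to_f\bx$. Thus there are $(w^k,r_k)\to(w,r)$ with
\begin{equation}\label{eq:c2}
f(\xi^k+\tau_kw^k)\le f(\xi^k)+\tau_kr_k .
\end{equation}
In particular $H(\xi^k+\tau_kw^k)\in D$, and
$$
H(\xi^k+\tau_kw^k)=q^k+\eta\tau_kb+\tau_kAw+o(\tau_k)=q^k+\tau_ka-\eta\tau_kb+o(\tau_k).
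$$
A second application of Lemma \ref{lem:BCQ} b) yields
\begin{equation}\label{eq:c3}
g(q^k+\tau_ka)\le f(\xi^k+\tau_kw^k)+M\eta\tau_k .
\end{equation}
By \eqref{eq:chord}--\eqref{eq:c3}, $\Delta_{t_k}g(p^k;a)\le r_k+2M\eta$. Therefore
$$
\ip y{Aw}+2\eta\ip yb\le r+2M\eta,
$$
and we let $\eta\downarrow0$. The last assertion follows from Lemma \ref{lem:inner}.
\end{proof}

If $g$ is convex, the BCQ makes $f$ regular at $\bx$ \cite[Theorem 10.6]{RoW98}. The smoothing functions $g\#\omega_\mu$ of \cite{BuH13}, where $\omega_\mu=\mu\,\omega(\cdot/\mu)$, are convex and satisfy \eqref{eq:ptw}. Hence Proposition \ref{prop:convex} and Theorem \ref{th:transfer} contain the result \eqref{eq:BH}.

\section{Intermediate Gradients}\label{sec:int}

\begin{definition}[Intermediate gradient]
A vector $v\in L$ is an {\em intermediate gradient} of $g$ at $u\in\ri D$ if
$$
\ip va\le\limsup_{t\to0}\Delta_tg(u;a)\qquad\forall a\in L .
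$$
The set of points of $\ri D$ at which $g$ has no intermediate gradient is denoted by $\Sigma_g$.
\end{definition}

Since $\Delta_tg(u;-a)=-\Delta_{-t}g(u;a)$, this is the same as \eqref{eq:int}. For directionally differentiable $g$ it says that $\ip va$ lies between $g'(u;a)$ and $-g'(u;-a)$, in whichever order these occur. The notion is the intermediate derivative of Fabian and Preiss \cite{FaP91}, taken here with two-sided limits.

\begin{example}\label{ex:int}
\hfill
\begin{enumerate}
\item If $v\in\hat\p g(u)$, then $Pv$ is an intermediate gradient. Thus $\Sigma_g=\emptyset$ if $g$ is convex or, more generally, if $g_1$ is regular. For finite $g$ we also have $\Sigma_{-g}=\Sigma_g$.
\item If the central quotients $\frac12(\Delta_t+\Delta_{-t})g(u;a)$ converge to a linear function of $a\in L$, then this function is given by an intermediate gradient. Hence $\Sigma_g=\emptyset$ when $g_0$ is an indicator function and $g_1$ has one of the forms
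$$
\sum_{i=1}^d\gamma_i(\ip{a_i}u),\qquad\Phi(u,\|A_1u-b_1\|,\dots,\|A_du-b_d\|).
$$
Here the $\gamma_i:\R\to\R$ are locally Lipschitz with one-sided derivatives, and $\Phi$ is any $C^1$ function. This covers capped $\ell_1$ penalties, $\|\cdot\|_1-\|\cdot\|$, and ReLU networks with one hidden layer.
\item The median of $u_1,u_2,u_3$ satisfies $\Delta_tg(0;a)=g(a)$ for all $t\neq0$. It is not linear, so $0\in\Sigma_g$.
\item Let $g(u)=\max\{u_1,u_2,0\}-|u_3|$. Then $\Delta_tg(0;a)=1$ for the four directions $(2,0,1)$, $(0,2,-1)$ and $(2,2,\pm1)$. The sum of the first two is the average of the last two, so $0\in\Sigma_g$.
\end{enumerate}
\end{example}

Intermediate gradients may depend very irregularly on the point, and mollification takes no notice of their values on null sets. The following lemma shows that a smooth approximation can nevertheless be made to respect them. Its proof adapts two known devices: approximation by infima of path integrals, which Cheeger \cite{Chg99} used for lower semicontinuous upper gradients, and the smoothing of subsolutions of convex Hamilton--Jacobi inequalities, as in Fathi and Siconolfi \cite{FaS04}.

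\begin{lemma}\label{lem:approx}
Let $h:L\to\R$ be locally Lipschitz. Let $G:L\rightrightarrows L$ have nonempty convex values, and let $G^{-1}(v)=\{u\mid v\in G(u)\}$ be open in $L$ for every $v$. Suppose that
\begin{equation}\label{eq:dom}
\lim_{t\to0}\Delta_th(u;a)\le\sup_{v\in G(u)}\ip va
\end{equation}
for all $u,a\in L$ for which the two-sided limit exists. Then for all $R,\varepsilon>0$ there is $\tilde h\in C^\infty(L)$ such that
$$
|\tilde h(u)-h(u)|<\varepsilon\quad\text{and}\quad\dist(\nabla\tilde h(u)\mid G(u))<\varepsilon\qquad\forall u\in R\bB_L .
$$
\end{lemma}

\begin{proof}
Put $Q:=(R+1)\bB_L$ and $\eta:=\varepsilon/3$. A partition of unity subordinate to the open cover $\{G^{-1}(v)\}_{v\in L}$ produces a continuous selection $V$ of $G$ on $Q$. Given $u\in Q$ and $v\in G(u)$, take a continuous $\chi:Q\to[0,1]$ with $\chi(u)=1$ that vanishes outside $G^{-1}(v)$. Then $\chi v+(1-\chi)V$ is a continuous selection with value $v$ at $u$. Let $V_1,V_2,\dots$ be dense, for the uniform norm, in the set of all continuous selections. It follows that
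$$
\rho_j(u,a):=\max_{i\le j}\ip{V_i(u)}a\ \uparrow\ \sup_{v\in G(u)}\ip va\qquad(j\to\infty).
$$

Let $\Gamma$ be the set of $1$-Lipschitz curves $\gamma:[0,1]\to Q$, which is compact under uniform convergence, and define
$$
J_j(\gamma):=\int_0^1\rho_j(\gamma,\dot\gamma)\,dt-h(\gamma(1))+h(\gamma(0)).
$$
Each $J_j$ is lsc. To see this, let $\gamma^k\to\gamma$ in $\Gamma$, so that $\dot\gamma^k\to\dot\gamma$ weakly in $L^2$, and let $i(t)$ be the first index attaining the maximum in $\rho_j(\gamma(t),\dot\gamma(t))$. Then
$$
\int_0^1\rho_j(\gamma^k,\dot\gamma^k)\,dt\ge\int_0^1\ip{V_{i(t)}(\gamma^k(t))}{\dot\gamma^k(t)}\,dt\to\int_0^1\rho_j(\gamma,\dot\gamma)\,dt .
$$
For $\gamma\in\Gamma$ and almost every $t$, both $\gamma$ and $h\circ\gamma$ are differentiable at $t$. For such $t$, the Lipschitz property of $h$ gives $(h\circ\gamma)'(t)=\lim_{s\to0}\Delta_sh(\gamma(t);\dot\gamma(t))$. By \eqref{eq:dom} and monotone convergence, $\lim_jJ_j(\gamma)\ge0$. So the increasing open sets $\{J_j>-\eta\}$ cover $\Gamma$, and we can fix $j$ such that $J_j>-\eta$ on all of $\Gamma$.

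For a polygonal path $\gamma$ in $Q$ put
$$
I(\gamma):=\int\big(\rho_j(\gamma,\dot\gamma)+\eta\|\dot\gamma\|\big)\,dt,
$$
which is invariant under increasing reparametrization. A path of length $l$ from $p$ to $u$ can be cut into at most $l+1$ pieces of length at most $1$, and each piece has a parametrization in $\Gamma$. Hence
$$
I(\gamma)\ge h(u)-h(p)-\eta(l+1)+\eta l=h(u)-h(p)-\eta .
$$
Define $h_*(u)$ as the infimum of $h(p)+I(\gamma)$ over all $p\in Q$ and all polygonal paths in $Q$ from $p$ to $u$, the constant path included. Then $h-\eta\le h_*\le h$ on $Q$. By appending a segment we obtain
$$
h_*(u')-h_*(u)\le\int_0^1\rho_j\big(u+t(u'-u),u'-u\big)\,dt+\eta\|u'-u\|\qquad\forall u,u'\in Q.
$$
Thus $h_*$ is Lipschitz on $Q$, and at almost every $u\in Q$ we have $\ip{\nabla h_*(u)}a\le\rho_j(u,a)+\eta\|a\|$ for all $a\in L$.

Choose $r\in(0,1)$ such that $h,V_1,\dots,V_j$ vary by at most $\eta$ between points of $Q$ at distance at most $r$. Extend $h_*$ by zero, and let $\tilde h$ be its convolution with a smooth probability density supported in $r\bB_L$. For $u\in R\bB_L$ we get $|\tilde h(u)-h(u)|\le2\eta$ and
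$$
\ip{\nabla\tilde h(u)}a\le\rho_j(u,a)+2\eta\|a\|\qquad\forall a\in L.
$$
The right-hand side is the support function of $\conv\{V_1(u),\dots,V_j(u)\}+2\eta\bB_L$. This compact convex set therefore contains $\nabla\tilde h(u)$, and it lies in $G(u)+2\eta\bB_L$.
\end{proof}

\section{Universal Epi-Smoothing Functions}\label{sec:main}

We first construct secant consistent smoothings. Lemma \ref{lem:approx} takes care of a large compact part of $\ri D$. A small but steep convex term makes the gradient large outside this part, which is why no condition is needed on the relative boundary of $D$.

\begin{proposition}\label{prop:exist}
There is an epi-smoothing function $s_g$ for $g$, with $s_g(\cdot,\mu)$ of class $C^\infty$, that satisfies \eqref{eq:ptw} and is secant consistent at every $\bu\in D\setminus\cl\Sigma_g$.
\end{proposition}

\begin{proof}
After a translation, $0\in\ri D$ and $\aff D=L$. If $L=\{0\}$, take $s_g(u,\mu)=g(0)+\|u\|^2/\mu$ and apply Proposition \ref{prop:convex}. So let $L\ne\{0\}$. Fix a continuous function $\ell:L\to\R$ with $\ell>\lip g_1$. It is enough to define $s_g(\cdot,\mu)$ for $\mu\in(0,1]$. In Steps 1 and 2, all functions are restricted to $L$, and conjugates and subgradients are taken in $L$.

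{\em Step 1: The steep term.} Let $j$ be the gauge of $\cl D\cap\mu^{-1}\bB$, and put $\theta:=\mu^2/2$. The set $K_\mu:=\{j\le1-\theta\}$ is a compact subset of $\ri D\cap\mu^{-1}\bB$. The function
$$
\beta^0:=\mu^{-1}\max\{0,\,j-1+\mu^2\}
$$
is convex and Lipschitz. Convolution with an even mollifier gives a convex $\beta_\mu\in C^\infty(L)$ with $\beta^0\le\beta_\mu\le\beta^0+\mu/8$. In particular,
\begin{equation}\label{eq:beta1}
\beta_\mu\ge0\ \text{ on }L,\qquad\beta_\mu\le2\mu\ \text{ on }D\cap\mu^{-1}\bB .
\end{equation}
If $u\in L\setminus K_\mu$, then $j(u)>1/2$ and $j((1-\theta)u)>(1-\theta)^2\ge1-\mu^2$. Therefore
$$
\theta\ip{\nabla\beta_\mu(u)}u\ge\beta_\mu(u)-\beta_\mu((1-\theta)u)\ge\frac{\theta j(u)}\mu-\frac\mu8,
$$
which gives
\begin{equation}\label{eq:beta2}
\ip{\nabla\beta_\mu(u)}u\ge\frac1{4\mu}\qquad\forall u\in L\setminus K_\mu .
\end{equation}

{\em Step 2: Smoothing along $L$.} Choose $\varepsilon\in(0,\mu]$ with $K':=K_\mu+\varepsilon\bB_L\subset\ri D$. Choose $\kappa_\mu\ge1/\mu$ larger than the norm of every subgradient of $g_0$ on the compact set $K'$, and put
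$$
\psi_\mu:=g_0\#(\kappa_\mu\|\cdot\|),\qquad h:=\psi_\mu+g_1 .
$$
Then $\psi_\mu$ is finite and convex, $\psi_\mu\le g_0$, and $\psi_\mu=g_0$ on $K'$. Each affine minorant of $g_0$ is a minorant of $\psi_\mu$ for small $\mu$. Consequently,
\begin{equation}\label{eq:psi}
\liminf_{k\to\infty}\psi_{\mu_k}(p^k)\ge g_0(p)\qquad\text{whenever }p^k\to p\text{ in }L,\ \mu_k\downarrow0 .
\end{equation}
Let $Z_\mu$ be the compact set $\{u\in K_\mu\mid\dist(u\mid\Sigma_g)\ge\mu\}$, and define
\begin{align*}
G_1(u)&:=\{c+z\mid c,z\in L,\ \psi_\mu(u)+\psi_\mu^*(c)-\ip cu<\mu,\ \|z\|<\ell(u)\},\\
G_2(u)&:=\Big\{v\in L\ \Big|\ \ip va<\mu+\sup_{0<|t|\le\varepsilon}\Delta_th(u;a)\quad\forall a\in\bS_L\Big\}.
\end{align*}
Put $G(u):=G_1(u)\cap G_2(u)$ for $u\in Z_\mu$, and $G(u):=G_1(u)$ otherwise.

We check the hypotheses of Lemma \ref{lem:approx}. The values of $G$ are convex. The set $G_1^{-1}(v)$ is open because $\psi_\mu$ and $\ell$ are continuous. The set $G_2^{-1}(v)$ is open because the supremum is lsc in $(u,a)$ and $\bS_L$ is compact. Since $Z_\mu$ is closed, $G^{-1}(v)$ is open too. Next, $G_1(u)$ contains the nonempty compact convex set
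$$
W(u):=\p\psi_\mu(u)+\lip g_1(u)\,\bB_L,
$$
whose support function satisfies
\begin{equation}\label{eq:W}
\psi_\mu'(u;a)+\|a\|\lip g_1(u)\ge\limsup_{t\to0}\Delta_th(u;a).
\end{equation}
So for $u\notin Z_\mu$, the set $G(u)$ is nonempty and \eqref{eq:dom} holds. If $u\in Z_\mu$, then $h=g$ near $u$, and $g$ has an intermediate gradient $v$ at $u$. This vector lies in $W(u)$ by \eqref{eq:W}, and it clearly lies in $G_2(u)$. Hence $v\in G(u)$. By \eqref{eq:int}, $\ip va=\lim_{t\to0}\Delta_th(u;a)$ whenever the limit exists, so \eqref{eq:dom} holds here as well.

Lemma \ref{lem:approx} provides $h_\mu\in C^\infty(L)$ with
\begin{equation}\label{eq:hmu}
|h_\mu(u)-h(u)|<\mu,\qquad\dist(\nabla h_\mu(u)\mid G(u))<\mu\qquad\forall u\in\mu^{-1}\bB_L .
\end{equation}
For each $(u,a)\in Z_\mu\times\bS_L$ there is therefore $t$ with $0<|t|\le\varepsilon\le\mu$ and
\begin{equation}\label{eq:slope}
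\ip{\nabla h_\mu(u)}a<\Delta_tg(u;a)+2\mu .
\end{equation}
For fixed $t$, both sides are continuous on the compact set $Z_\mu\times\bS_L$. Hence finitely many values of $t$ suffice, and there is $r_\mu\in(0,\mu]$ such that \eqref{eq:slope} can always be achieved with $r_\mu\le|t|\le\mu$.

{\em Step 3: Epi-convergence.} For $u\in\R^m$ define
$$
s_g(u,\mu):=h_\mu(Pu)+\beta_\mu(Pu)+\frac{\|u-Pu\|^2}{2\mu r_\mu}.
$$
By \eqref{eq:beta1} and \eqref{eq:hmu}, $s_g(u,\mu)\le g(u)+3\mu$ for $u\in D\cap\mu^{-1}\bB$, which gives \eqref{eq:ptw}. Let $u^k\to u$ and $\mu_k\downarrow0$. By \eqref{eq:beta1}, \eqref{eq:psi} and \eqref{eq:hmu}, the sum of the first two terms of $s_g(u^k,\mu_k)$ has lower limit at least $g(Pu)$. The third term is nonnegative, and it tends to $+\infty$ if $u\notin L$. Thus $s_g$ is an epi-smoothing function for $g$.

{\em Step 4: Secant consistency.} Let $u^k\to\bu\in D\setminus\cl\Sigma_g$ and $\mu_k\downarrow0$, and put $p^k:=Pu^k$. For large $k$, \eqref{eq:hmu} and the definition of $G_1$ allow us to write
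$$
y^k:=\nabla_us_g(u^k,\mu_k)=c^k+z^k+b^k+e^k,
$$
where
$$
c^k+z^k=\nabla h_{\mu_k}(p^k),\qquad b^k=\nabla\beta_{\mu_k}(p^k),\qquad e^k=\frac{u^k-p^k}{\mu_kr_{\mu_k}}\in L^\perp .
$$
Here $c^k,z^k\in L$, $\|z^k\|\le\ell(p^k)+1$, and $c^k$ is a $\mu_k$-subgradient of $\psi_{\mu_k}$ at $p^k$. From $\psi_{\mu_k}\le g_0$ and \eqref{eq:beta1} we obtain, for all $u\in D\cap\mu_k^{-1}\bB$,
\begin{equation}\label{eq:two}
\ip{c^k}{u-p^k}\le g_0(u)-\psi_{\mu_k}(p^k)+\mu_k,\qquad\ip{b^k}{u-p^k}\le2\mu_k .
\end{equation}
The numbers $\psi_{\mu_k}(p^k)$ are bounded below by \eqref{eq:psi}. So for each $u\in D$ the sequence $\ip{y^k}{u-p^k}$ is bounded above. Division by $\|y^k\|$ proves Definition \ref{def:sec}(i).

Now suppose that $y^k\to y$. Then $e^k=(I-P)y^k$ and $c^k+b^k=Py^k-z^k$ are bounded. Choose $\rho>0$ with $\rho\bB_L\subset\ri D$. Maximizing each left-hand side in \eqref{eq:two} over $u\in\rho\bB_L$, where $g_0$ is bounded, and adding the results, we get
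$$
\rho\big(\|c^k\|+\|b^k\|\big)\le\ip{c^k+b^k}{p^k}+O(1)=O(1).
$$
Thus $\{c^k\}$ and $\{b^k\}$ are both bounded. By \eqref{eq:beta2}, $p^k\in K_{\mu_k}$ for large $k$, and since $\bu\notin\cl\Sigma_g$, even $p^k\in Z_{\mu_k}$. In particular $\psi_{\mu_k}(p^k)=g_0(p^k)$. The first inequality in \eqref{eq:two}, with $u=\bu$, then gives $\limsup g_0(p^k)\le g_0(\bu)$, so $p^k\to_g\bu$. The second inequality and the boundedness of $\{b^k\}$ give $\limsup\ip{b^k}a\le0$ for all $a\in T(\bu\mid D)$.

By scaling and \eqref{eq:triv}, it suffices to verify Definition \ref{def:sec}(ii) for unit vectors $a\in T(\bu\mid D)$. Choose $t_k$ with $r_{\mu_k}\le|t_k|\le\mu_k$ such that \eqref{eq:slope} holds at $(p^k,a)$. Then $\|u^k-p^k\|\le\mu_k|t_k|\|e^k\|=o(|t_k|)$ and
$$
\Delta_{t_k}g(p^k;a)>\ip{y^k}a-\ip{b^k}a-2\mu_k .
$$
The lower limit of the right-hand side is at least $\ip ya$, as required.
\end{proof}

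For the converse we exclude oscillation of $g_1$ along lines:
\begin{enumerate}
\item[(B)] For all $u,a\in\R^m$, the quotient $\dfrac{g_1(u+ta)-g_1(u+t'a)}{t-t'}$ has a limit as $t\to0$ with $t>t'>0$.
\end{enumerate}
The limit is necessarily $g_1'(u;a)$. By Lebourg's mean value theorem, (B) holds if $g_1$ is semismooth in the sense of Mifflin \cite{Mif77}. In particular, it holds for differences of finite convex functions and for locally Lipschitz semialgebraic functions.

\begin{proposition}\label{prop:nec}
Assume (B), let $s_g$ be an epi-smoothing function for $g$, and let $\bu\in\ri D$. Suppose that $s_f$ is gradient consistent at $0$ for every polynomial map $H$ of degree at most two with $H(0)=\bu$ that satisfies the BCQ at $0$. Then $g$ has an intermediate gradient at $\bu$.
\end{proposition}

\begin{proof}
In the three maps below, the variable $z$ ranges over $L^\perp$. Since $N(\bu\mid D)=L^\perp$, each of them satisfies the BCQ at $0$, and in each case $f=+\infty$ unless $z=0$.

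First take $H(z)=\bu+z$. Then $\dom f=\{0\}$, so $0\in\p f(0)$. By \eqref{eq:gc}, there are $z^k\to0$ in $L^\perp$ and $\mu_k\downarrow0$ such that
$$
y^k:=\nabla_us_g(\bu+z^k,\mu_k)\qquad\text{satisfies}\qquad(I-P)y^k\to0 .
$$
(If $L=\R^m$, simply take $z^k=0$ and $\mu_k=1/k$.)

We claim that $\{Py^k\}$ is bounded. If not, there is $a\in L$ with $|\ip{y^k}a|\to\infty$ along a subsequence. Take $H(t,t',z)=\bu+tt'a+z$. The points $(0,1/\ip{y^k}a,z^k)$ tend to the origin, and the gradients of $s_f(\cdot,\mu_k)$ at these points are
$$
(1,0,(I-P)y^k)\to(1,0,0).
$$
On the other hand, $g$ is Lipschitz near $\bu$ relative to $\aff D$. So for some constant $C$ we have $f(t+\tau,t',0)\le f(t,t',0)+C|t'|\tau$ for all small $t,t'$ and small $\tau>0$. Hence $((1,0,0),0)$ is a regular tangent to $\epi f$ at $(0,f(0))$, and $(1,0,0)\notin\bar\p f(0)$. This contradicts \eqref{eq:gc}. We may therefore assume that $Py^k\to v\in L$.

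Finally, let $a\in L$ be arbitrary and take $H(t,z)=\bu+ta+z$. The gradients of $s_f(\cdot,\mu_k)$ at $(0,z^k)$ converge to $(\ip va,0)$, so this vector lies in $\bar\p f(0)$. Put $\gamma(t):=g(\bu+ta)$ and
$$
r:=\max\{\gamma'_+(0),\gamma'_-(0)\}=\limsup_{t\to0}\Delta_tg(\bu;a).
$$
By (B) and the convexity of $g_0$, the slopes of secants of $\gamma$ over intervals shrinking to $0$ from the right tend to $\gamma'_+(0)$, and from the left they tend to $\gamma'_-(0)$. The slope over an interval containing $0$ is a convex combination of two one-sided slopes. Thus
$$
\limsup_{t\to0,\,\tau\downarrow0}\frac{\gamma(t+\tau)-\gamma(t)}\tau\le r,
$$
and $((1,0),r)$ is a regular tangent to $\epi f$ at $(0,f(0))$. It follows that $\ip va\le r$.
\end{proof}

Together, these results give the main theorem.

\begin{theorem}\label{th:main}
Let $g$ satisfy (A).
\begin{itemize}
\item[a)] There is an epi-smoothing function $s_g$ for $g$, with $s_g(\cdot,\mu)$ of class $C^\infty$, that has the following property. For every $n$ and every $C^1$ map $H:\R^n\to\R^m$, the function $s_f=s_g(H(\cdot),\cdot)$ is an epi-smoothing function for $f=g\circ H$, and
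$$
\p f(\bx)\subset\Limsup_{x\to\bx,\,\mu\downarrow0}\nabla_xs_f(x,\mu)\subset\bar\p f(\bx)
$$
at every $\bx\in\dom f$ where the BCQ holds and $H(\bx)\notin\cl\Sigma_g$.
\item[b)] If (B) holds and $\bu\in\Sigma_g$, then for every epi-smoothing function $s_g$ for $g$ there is a polynomial map $H$ of degree at most two such that $H(0)=\bu$, the BCQ holds at $0$, and $s_f$ is not gradient consistent at $0$.
\end{itemize}
In particular, $g$ has a universal epi-smoothing function if it has an intermediate gradient at every point of $\ri\dom g$. Under (B), this condition is also necessary.
\end{theorem}

\begin{proof}
Part a) follows from Proposition \ref{prop:exist}, the remark after \eqref{eq:ptw}, and Theorem \ref{th:transfer}. Part b) is Proposition \ref{prop:nec}.
\end{proof}

\begin{corollary}
Let $\Sigma_g=\emptyset$, and let $s_g$ be as in Theorem \ref{th:main} a).
\begin{itemize}
\item[a)] Equality \eqref{eq:BH} holds at every $\bx\in\dom f$ where the BCQ holds and $f$ is regular, whether or not $g$ is regular.
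\item[b)] If $g$ is finite-valued, then for every $C^1$ map $H$ and every $\bx$,
$$
\conv\Limsup_{x\to\bx,\,\mu\downarrow0}\nabla_xs_f(x,\mu)=\bar\p f(\bx).
$$
\end{itemize}
\end{corollary}

\begin{proof}
In a) we have $\bar\p f(\bx)=\p f(\bx)$. In b) the BCQ always holds and $f$ is locally Lipschitz, so $\bar\p f(\bx)=\conv\p f(\bx)$.
\end{proof}

\section{Functions of Norms}\label{sec:norms}

The construction in Proposition \ref{prop:exist} is not explicit. In this section we give closed formulas for outer functions of the form
\begin{equation}\label{eq:gnorm}
g(u)=\Phi(u_0,\|u_1\|,\dots,\|u_d\|),
\end{equation}
where $u=(u_0,\dots,u_d)$ is divided into blocks and $\Phi$ is of class $C^1$. No monotonicity of $\Phi$ is assumed. Let $\varphi_\mu:\R\to\R$ be even convex $C^1$ functions that converge pointwise to $|\cdot|$ as $\mu\downarrow0$, and put
$$
s_g(u,\mu):=\Phi\big(u_0,\varphi_\mu(\|u_1\|),\dots,\varphi_\mu(\|u_d\|)\big).
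$$
By convexity, $\varphi_\mu\to|\cdot|$ locally uniformly and $\varphi_\mu'(t)\to1$ for each $t>0$. Moreover, $\varphi_\mu'$ is nondecreasing and $\varphi'_\mu(0)=0$. Hence $s_g$ is an epi-smoothing function for $g$ that satisfies \eqref{eq:ptw}, and its gradients remain locally bounded as $\mu\downarrow0$.

\begin{definition}[Slow variation]
The family $\varphi_\mu$ is {\em slowly varying} if
$$
\lim_{t\downarrow0,\,\mu\downarrow0}\big(\varphi_\mu'(2t)-\varphi_\mu'(t)\big)=0 .
$$
\end{definition}

\begin{lemma}\label{lem:slow}
Let $\varphi_\mu$ be slowly varying, $u^k\to\bu$, $\mu_k\downarrow0$, and $\nabla_us_g(u^k,\mu_k)\to y$. For every direction $a$ there are $\tau\in(0,1)$ and, along a subsequence, numbers $t_k\to0$ such that
$$
\varphi_{\mu_k}'(|t_k|)=\tau\qquad\text{and}\qquad\liminf_{k\to\infty}\Delta_{t_k}g(u^k;a)\ge\ip ya .
$$
\end{lemma}

\begin{proof}
For $i\ge1$ write $u_i^k=\|u_i^k\|n_i^k$ with unit vectors $n_i^k$. Along a subsequence, $n_i^k\to n_i$ and $\varphi_{\mu_k}'(\|u_i^k\|)\to\theta_i\in[0,1]$. Let $(c_0,\dots,c_d)$ be the gradient of $\Phi$ at $(\bu_0,\|\bu_1\|,\dots,\|\bu_d\|)$. Then
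$$
\ip ya=\ip{c_0}{a_0}+\sum_{i=1}^dc_i\theta_i\ip{n_i}{a_i}=\int_0^1\lambda(\tau)\,d\tau,
$$
where
$$
\lambda(\tau):=\ip{c_0}{a_0}+\sum_{i:\,\theta_i>\tau}c_i\ip{n_i}{a_i}.
$$
So we can choose $\tau\in(0,1)$, different from all $\theta_i$, with $\lambda(\tau)\ge\ip ya$. For large $k$ there is $r_k>0$ with $\varphi_{\mu_k}'(r_k)=\tau$, and necessarily $r_k\to0$. Slow variation gives $\varphi_{\mu_k}'(2^Jr_k)\to\tau$ for every integer $J$. Since $\varphi_{\mu_k}'$ is nondecreasing, $\|u_i^k\|/r_k$ tends to $\infty$ if $\theta_i>\tau$, and to $0$ if $\theta_i<\tau$. Accordingly,
$$
\frac{\|u_i^k+r_ka_i\|-\|u_i^k-r_ka_i\|}{2r_k}\to
\begin{cases}\ip{n_i}{a_i}&\text{if }\theta_i>\tau,\\0&\text{if }\theta_i<\tau.\end{cases}
$$
As $\Phi$ is $C^1$, it follows that $\frac12(\Delta_{r_k}+\Delta_{-r_k})g(u^k;a)\to\lambda(\tau)$. Let $t_k$ be whichever of $\pm r_k$ gives the larger quotient.
\end{proof}

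\begin{theorem}\label{th:norms}
The following are equivalent.
\begin{itemize}
\item[a)] The family $\varphi_\mu$ is slowly varying.
\item[b)] For every $d$, every $C^1$ function $\Phi$, and all $C^1$ maps $F_1,\dots,F_d$, the epi-smoothing function
$$
\Phi\big(x,\varphi_\mu(\|F_1(x)\|),\dots,\varphi_\mu(\|F_d(x)\|)\big)
$$
for $\Phi(x,\|F_1(x)\|,\dots,\|F_d(x)\|)$ is gradient consistent at every point.
\end{itemize}
\end{theorem}

\begin{proof}
If a) holds, then $s_g$ is secant consistent everywhere: condition (i) is void, and (ii) follows from Lemma \ref{lem:slow} with $p^k=u^k$. Theorem \ref{th:transfer}, with $H(x)=(x,F_1(x),\dots,F_d(x))$, gives b). Conversely, apply b) to $|2x|-2|x|\equiv0$ at the origin. The derivatives $2(\varphi_\mu'(2x)-\varphi_\mu'(x))$ are bounded as $(x,\mu)\to0$ and have no accumulation point other than $0$, which is a).
\end{proof}

\begin{example}
\hfill
\begin{enumerate}
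\item No family of the form $\varphi_\mu(t)=\mu\varphi(t/\mu)$ is slowly varying. Otherwise $\varphi'(2t)=\varphi'(t)$ for all $t>0$, and hence $\varphi'\equiv\varphi'(0)=0$. This rules out the infimal convolutions $|\cdot|\#\omega_\mu$ with an even kernel, as well as $\sqrt{t^2+\mu^2}$.
\item The family $\varphi_\mu(t)=|t|^{1+\mu}$ is slowly varying, because $\varphi_\mu'(2t)-\varphi_\mu'(t)=(1+\mu)(2^\mu-1)t^\mu$ for $t>0$. Thus $\sum_ic_i|F_i(x)|^{1+\mu}$ is gradient consistent for $\sum_ic_i|F_i(x)|$ at every point, for coefficients of any sign and with no condition on the gradients $\nabla F_i$.
\item Infimal convolution can be repaired by averaging over many scales. For $\mu<1$, let $\varphi_\mu$ be the mean, over $\tau\in(0,1)$, of the Moreau envelopes of $|\cdot|$ with parameter $\tau^{1/\mu}$. Then $\varphi_\mu'(t)=(t^\mu-\mu t)/(1-\mu)$ on $[0,1]$, so this family is slowly varying.
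\end{enumerate}
\end{example}

\section{Constrained Optimization}\label{sec:con}

Consider the problem
\begin{equation}\label{eq:P}
\begin{array}{ll}
\text{minimize}&\phi(x):=\Phi(x,\|F_1(x)\|,\dots,\|F_d(x)\|)\\[2pt]
\text{subject to}&E(x)=0,\quad c_j(x)\le0\quad(j=1,\dots,l),
\end{array}
\end{equation}
where $\Phi$, $F_i$, $E$ and $c=(c_1,\dots,c_l)$ are of class $C^1$. Let $X$ be the feasible set and $f:=\phi+\delta(\cdot\mid X)$. We combine power smoothing with the classical exponential penalty:
\begin{equation}\label{eq:pen}
\begin{split}
s_f(x,\mu):={}&\Phi\big(x,\|F_1(x)\|^{1+\mu},\dots,\|F_d(x)\|^{1+\mu}\big)\\
&+\frac1\mu\|E(x)\|^{1+\mu}+\mu\sum_{j=1}^l\exp\Big(\frac{c_j(x)}{\mu^2}\Big).
\end{split}
\end{equation}

\begin{theorem}\label{th:con}
The function \eqref{eq:pen} is an epi-smoothing function for $f$, and it is gradient consistent at every $\bx\in X$ where the Mangasarian--Fromovitz constraint qualification holds. In particular, if $\mu_k\downarrow0$, $\nabla_xs_f(x^k,\mu_k)\to0$, and such a point $\bx$ is a cluster point of $\{x^k\}$, then $0\in\bar\p f(\bx)$.
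\end{theorem}

\begin{proof}
Let $g$ and $s_g$ be as in Section \ref{sec:norms}, with $\varphi_\mu=|\cdot|^{1+\mu}$. Put
\begin{align*}
\tilde g(u,\eta,\zeta)&:=g(u)+\delta(\eta\mid\{0\})+\delta(\zeta\mid\R^l_-),\\
\tilde s(u,\eta,\zeta,\mu)&:=s_g(u,\mu)+\mu^{-1}\|\eta\|^{1+\mu}+\mu\sum_j\exp(\zeta_j/\mu^2),
\end{align*}
and $H(x):=(x,F_1(x),\dots,F_d(x),E(x),c(x))$. Then $\tilde g$ satisfies (A), $f=\tilde g\circ H$, $s_f=\tilde s(H(\cdot),\cdot)$, and the BCQ is the Mangasarian--Fromovitz condition. The sum of the two penalty terms is nonnegative, is at most $l\mu$ on $\dom\tilde g$, and tends to $+\infty$ locally uniformly outside $\dom\tilde g$. So $\tilde s$ is an epi-smoothing function for $\tilde g$ that satisfies \eqref{eq:ptw}. By Theorem \ref{th:transfer}, it remains to check secant consistency.

Let $(u^k,\eta^k,\zeta^k)\to(\bu,0,\bar\zeta)\in\dom\tilde g$ and $\mu_k\downarrow0$, and let $y^k=(y_u^k,y_\eta^k,y_\zeta^k)$ be the corresponding gradients of $\tilde s$. The block $y_u^k$ is bounded, while
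$$
\|y_\eta^k\|=\frac{1+\mu_k}{\mu_k}\|\eta^k\|^{\mu_k},\qquad(y_\zeta^k)_j=\frac1{\mu_k}\exp\Big(\frac{\zeta_j^k}{\mu_k^2}\Big).
$$
The entries $(y^k_\zeta)_j$ are positive, and they tend to $0$ if $\bar\zeta_j<0$. This proves Definition \ref{def:sec}(i).

Suppose that $y^k\to y$, and let $a=(a_u,0,a_\zeta)$ be tangent to $\dom\tilde g$ at the limit point. Then $\ip{y_\zeta}{a_\zeta}\le0$. The boundedness of $\{y^k\}$ forces $\|\eta^k\|^{\mu_k}\to0$, and $\zeta_j^k\le-\mu_k^2$ for all $j$ and all large $k$. Apply Lemma \ref{lem:slow} to $u^k$ and $a_u$. It yields numbers $t_k$ with $|t_k|^{\mu_k}\to\tau\in(0,1)$, so that
$$
\|\eta^k\|=o(|t_k|)\qquad\text{and}\qquad|t_k|=o(\mu_k^2).
$$
Put $p^k:=(u^k,0,\zeta^k)$. For large $k$, both $p^k$ and $p^k+t_ka$ lie in $\dom\tilde g$, and $\tilde g(p^k)=g(u^k)\to g(\bu)$. Finally,
$$
\liminf_{k\to\infty}\Delta_{t_k}\tilde g(p^k;a)=\liminf_{k\to\infty}\Delta_{t_k}g(u^k;a_u)\ge\ip{y_u}{a_u}\ge\ip ya,
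$$
which is Definition \ref{def:sec}(ii).
\end{proof}

The conclusion $0\in\bar\p f(\bx)$ is sharper than the usual condition $0\in\bar\p\phi(\bx)+N(\bx\mid X)$ for \eqref{eq:P}. For example, let $\phi(x)=-|x|$ and $X=\R_+$. The origin satisfies the usual condition, and it is stationary for every even smoothing of $\phi$ combined with the quadratic penalty. But $\bar\p f(0)=(-\infty,-1]$, so approximate stationary points of \eqref{eq:pen} cannot accumulate there.

\section{Final Remarks}

In the smoothing theorem of Burke and Hoheisel, convexity of the outer function can be replaced by the existence of intermediate gradients. Under (A) and (B), no weaker condition will do. For nonregular functions the smoothing itself has to change, and for termwise smoothing of norms Theorem \ref{th:norms} says exactly how.

Some questions are left open. Necessity has been proved only under (B). When $\Sigma_g$ is nonempty, Theorem \ref{th:main} makes no assertion about the points of $\cl\Sigma_g\setminus\Sigma_g$. We have also kept the BCQ throughout, although error bounds can replace it in the analysis of augmented Lagrangian methods for smooth nonlinear programs \cite{AHPS25}. Finally, our results concern limits only and give no complexity estimates of the kind obtained in \cite{BeT12}.

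\end{document}
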